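\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf MINIMAX ESTIMATION OF THE CENTRE}
\vspace{2pt}
\centerline{\large\bf OF A STAR-SHAPED SUPPORT}
\vspace{2pt}
\centerline{\large\bf FROM A NON-UNIFORM POINT PROCESS}
\vspace{.55cm}

\begin{quotation}
\noindent{\it Abstract:}
A point process is observed on an unknown subset of $\R^d$, $d\ge2$, which is star-shaped and symmetric about an unknown centre. The radial function is $\beta$-H\"older. The intensity is symmetric, bounded above and below, and otherwise arbitrary. We determine the minimax exponent for estimating the centre, for every $\beta>0$ and every $d$. In the plane it has five regimes and is constant on two of them: it equals $3/4$ for $2/3\le\beta\le1$ and $5/7$ for $3/8\le\beta\le1/2$. One confidence region, valid for every sample size and built without knowledge of $\beta$, attains all these exponents. For $\beta>1$, an asymptotically Gaussian estimator attains the exact minimax rate.
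\end{quotation}

\section{Introduction}

A star-shaped support is described by its radial function about a pole. The frontier methods initiated by Geffroy~(1964) can therefore be applied to it in polar coordinates. Girard and Menneteau~(2008) do so by smoothing the extreme points of the cells of a partition, and obtain Gaussian limits at rates faster than $n^{-1/2}$. Their procedure takes two things as given: the pole and the shape of the intensity. Here both are unknown, and we ask how accurately the pole can be found. A star-shaped set usually has many admissible poles (see Ba\'{\i}llo and Cuevas~(2001)), so we single one out by assuming central symmetry.

Two lines of work suggest different answers. On the real line, not knowing the shape of a symmetric law often costs nothing when estimating its centre. This is so for regular densities (Stein~(1956), Stone~(1975)) and for uniform laws, where the midrange converges at rate $1/n$. Up to logarithms, it extends to large classes of irregular densities (Kao {\it et al}~(2024), Compton and Valiant~(2025); see also Wang and Gao~(2026)). One might thus expect the rate $1/n$, which is attained when the support is known to be a ball. On the other hand, the centre is the centroid of the support. For a $\beta$-H\"older frontier and a known or smooth intensity, the rate for such integral functionals is
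\begin{equation}
\label{functional}
n^{-(2\beta+d-1)/(2\beta+2d-2)},
\end{equation}
see Korostelev and Tsybakov~(1993), Gayraud~(1997), Rei{\ss} and Selk~(2017) and, for related geometric classes, Baldin and Rei{\ss}~(2016) and Arias-Castro {\it et al}~(2019). The lower bounds in these papers do not concern a centre of symmetry, and we know of no earlier minimax result for our problem.

We show that the rate $1/n$ is never attainable, that (\ref{functional}) is the answer for $\beta\ge1$, and that (\ref{functional}) can be beaten by a power of $n$ for every $\beta<1$. No continuity of the intensity is needed. For $\beta>1$ our bounds match up to constants, and for $\beta\le1$ up to a factor $n^{o(1)}$. The estimators are defined in section~\ref{estim} and the results are stated in section~\ref{main}. Section~\ref{plane} discusses the planar case, and section~\ref{proofs} contains the proofs.

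\section{Centre estimators}
\label{estim}

Let $E$ be the unit sphere of $\R^d$, $d\ge2$. For $\theta\in\R^d$ and an even function $f:E\to(0,\infty)$, let
$$
S=\{\theta+yx:\ x\in E,\ 0\le y\le f(x)\},\qquad p(z)=\varphi(z-\theta)\mathbf 1_S(z),
$$
where $\varphi$ is even and positive. The triple $(\theta,f,\varphi)$ is unknown. We treat two sampling schemes:\\
(P) a Poisson process with intensity $np$,\\
(E) $n$ independent points with density $p/\int p$.

The data are split into two parts $N'$ and $N''$. In case (P), each point is assigned by a fair coin. In case (E), we take two disjoint subsamples whose sizes are independent Poisson variables with mean $n/3$. The first part is used to build a finite family $\cF$ of weight functions. Write $Z_i$ for the points of $N''$ and set
$$
D_i(u;\psi)=\psi(2u-Z_i)-\psi(Z_i).
$$
Our confidence region is
\begin{equation}
\label{region}
\hat C_n(\alpha)=\Big\{u\in\R^d:\ \Big(\sum_iD_i(u;\psi)\Big)^2\le2\log\Big(\frac{2|\cF|}{\alpha}\Big)\sum_iD_i(u;\psi)^2\ \mbox{ for all }\psi\in\cF\Big\}.
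\end{equation}
If $N'$ is empty, or if the two sizes in case (E) add up to more than $n$, we put $\hat C_n(\alpha)=\R^d$. The estimator $\hat\theta_n$ is any measurable choice of a point of the closed set $\hat C_n(1/n)$, and is arbitrary if this set is empty.

To define $\cF$, consider the points of the lattice $n^{-4}\Z^d$ within distance $n$ of the first point of $N'$. For each pair $v\ne v'$ of them, write
$$
2(v'-v)=te,\qquad t>0,\quad |e|=1,
$$
and fix orthonormal coordinates $(z_1,\dots,z_d)$ with origin $v$ and last axis $e$. Two kinds of weights are attached to the pair.

\medskip
\noindent{\it Layer weights.} Write $x=(z_1,\dots,z_{d-1})$. Choose a degree and positive integers $1/\rho$, $\rho/h$, $1/\delta$. Split $[0,\rho)^{d-1}$ into cubes $X$ of side $h$. Let $\hat P_X$ minimize $\int_XP$ among the polynomials of at most that degree such that $P(x)\ge z_d$ at all points of $N'$ with $x\in X$. We take the minimizer of least $L^2(X)$ norm, and $0$ if there is no minimizer. The weight is
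\begin{equation}
\label{layer}
\psi(z)=\sum_X\mathbf 1\{x\in X,\ |z_d-\hat P_X(x)|\le\delta\}.
\end{equation}

\noindent{\it Comb weights.} On the half-space $z_1>0$, use the coordinates
$$
x=(z_2,\dots,z_{d-1})/z_1,\qquad y=1/z_1,\qquad\xi=z_d/z_1,
$$
with $x$ absent when $d=2$. Along a ray from $v$ only $y$ varies, and it increases towards $v$. Translation by $te$ becomes the shear
$$
T(x,y,\xi)=(x,y,\xi+ty).
$$
Choose positive integers $y_0$, $1/\delta$, $1/h$, $W$, $M$ and a sign $\sigma$. Split $[0,1)^{d-2}$ into cubes $X$ of side $h$, and $[y_0,y_0+1)$ into intervals $[\bar y,\bar y+\delta)$. The cells are
\begin{equation}
\label{cells}
X\times[\bar y,\bar y+\delta)\times\Big\{\xi:\ \frac{\xi}{t\bar y}\in\Big[\frac iW,\frac{i+1}W\Big)+\Z\Big\},\qquad0\le i<W.
\end{equation}
Each cell is a periodic union of boxes, which we call its teeth. In each cell, retain the $M$ points of $N'$ with the largest $\xi$, or all the points if there are fewer. Let $\cA$ be the set of retained points lying in the lower half (if $\sigma=1$) or upper half (if $\sigma=-1$) of their tooth, with respect to $\xi$. For $z\in\cA$, let $X_z$ and $\bar y_z$ describe its cell and let $\xi_z$ be its last coordinate. Given integers $b\ge0$, $l$, $a_1\le a_2$ and $k\ne0$, put $I=\sigma[0,h]+t\delta[a_1,a_2]$ and
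\begin{equation}
\label{box}
R_z=X_z\times\big(\bar y_z+\delta[b,b+1)\big)\times\big(\xi_z+lt\bar y_z+I\big).
\end{equation}
The weight is
\begin{equation}
\label{comb}
\psi=\sum_{z\in\cA}\ \sum_{\min(0,k)<i\le\max(0,k)}\mathbf 1_{T^iR_z}.
\end{equation}

The family $\cF$ consists of the $d$ canonical coordinate functions and of the moving averages, over balls of radius $n^{-4}$, of all the weights (\ref{layer}) and (\ref{comb}) whose integer parameters are at most $n^3$ in absolute value. Thus $\log|\cF|=O(\log n)$.

\begin{remark}
The weight (\ref{comb}) telescopes: up to sign, $\psi\circ T-\psi=\sum_z(\mathbf 1_{R_z}-\mathbf 1_{T^kR_z})$. Star-shapedness gives a box inside $S$ behind each extreme point, and the combs provide a path along which this box leaves $S$.
\end{remark}

Several ingredients are borrowed. Cell-wise extremes are those of Geffroy~(1964). The fit $\hat P_X$ is that of Hall {\it et al}~(1998), see also Jirak {\it et al}~(2014). Self-normalization under symmetry is due to Efron~(1969). Compton and Valiant~(2025) estimate a centre on the line by inverting a family of symmetry tests, and indexing tests by pairs of parameter values follows Le Cam~(1973) and Birg\'e~(1983).

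Finally, for a smooth weight $\Psi:\R^d\to\R^d$ built from $N'$, with Jacobian matrix $\nabla\Psi$, define
$$
\hat B_n=2\sum_i\nabla\Psi(Z_i),\qquad\hat\Sigma_n=\sum_iD_i(\hat\theta_n;\Psi)D_i(\hat\theta_n;\Psi)^\top,
$$
and the one-step estimator
\begin{equation}
\label{onestep}
\tilde\theta_n=\hat\theta_n-\hat B_n^{-1}\sum_iD_i(\hat\theta_n;\Psi),
\end{equation}
with $\tilde\theta_n=\hat\theta_n$ if $\hat B_n$ is singular.

\section{Main results}
\label{main}

Fix $\beta>0$ and $A\ge2$. Let $\cP(\beta,A)$ be the set of triples $(\theta,f,\varphi)$, $\theta\in\R^d$, satisfying the following assumptions.

\medskip
\noindent(H.1) $f$ is even and $f\ge1/A$. On $\{1/2\le|z|\le2\}$, the function $f(z/|z|)$ and its partial derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $A$, and those of order $\lceil\beta\rceil-1$ are H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $A$.

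\medskip
\noindent(H.2) $\varphi$ is even and measurable, and $1/A\le\varphi\le A$.

\medskip
\noindent Assumption (H.2) makes the intensity jump at the frontier, but allows it to jump anywhere else too. Let $r_n=n^{-\tau}$, where
\begin{equation}
\label{rate}
\tau=\left\{
\begin{array}{ll}
(2\beta+d-1)/(2\beta+2d-2)&\mbox{if }\beta\ge1,\\[2pt]
(3\beta+d-2)/(4\beta+2d-4)&\mbox{if }d\ge3,\ \beta\le1,\\[2pt]
3/4&\mbox{if }d=2,\ 2/3\le\beta\le1,\\[2pt]
(3\beta+1)/(3\beta+2)&\mbox{if }d=2,\ 1/2\le\beta\le2/3,\\[2pt]
5/7&\mbox{if }d=2,\ 3/8\le\beta\le1/2,\\[2pt]
(4\beta+1)/(4\beta+2)&\mbox{if }d=2,\ \beta\le3/8.
\end{array}\right.
\end{equation}
All the results hold in both cases (P) and (E). Throughout, $c$ and $C$ denote positive constants depending only on $(d,\beta,A)$.

\begin{theorem}
\label{lower}
For all large $n$ and every estimator $\bar\theta_n$,
$$
\sup_{\cP(\beta,A)}P\big(|\bar\theta_n-\theta|\ge cr_n\big)\ge1/4.
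$$
This remains true when $\varphi=1$ is known.
\end{theorem}

\begin{theorem}
\label{upper}
i) For every $n$, every $\alpha\in(0,1)$ and every integrable $p$ symmetric about $\theta$,
$$
P\big(\theta\in\hat C_n(\alpha)\big)\ge1-\alpha.
$$
ii) Let $\ell_n=\exp(C\sqrt{\log n})$, for a suitable $C$, if $d=2$ and $3/8\le\beta<1/2$, and let $\ell_n=(\log n)^8$ otherwise. For all large $n$ and all $\alpha\ge1/n$,
$$
\inf_{\cP(\beta,A)}P\big(|u-\theta|\le\ell_nr_n\mbox{ for all }u\in\hat C_n(\alpha)\big)\ge1-1/n.
$$
\end{theorem}

\begin{corollary}
The minimax exponent on $\cP(\beta,A)$ is $\tau$. The estimator $\hat\theta_n$, which depends on neither $\beta$ nor $A$, satisfies $|\hat\theta_n-\theta|\le\ell_nr_n$ with probability at least $1-2/n$ for large $n$.
\end{corollary}

Theorem~\ref{lower} also applies to a point chosen in any confidence region of level $1-\alpha$. For some triple, such a region has diameter at least $cr_n$ with probability at least $1/4-\alpha$. Up to $\ell_n$, the region (\ref{region}) is therefore as small as one designed for a single class, although it is valid for all symmetric laws. For $\beta>1$ the factor $\ell_n$ can be removed.

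\begin{theorem}
\label{clt}
Let $\beta>1$, and let $\Psi$ be the weight (\ref{smooth}) below, which depends on $(\beta,A)$. Along every sequence of triples in $\cP(\beta,A)$,
$$
\hat\Sigma_n^{-1/2}\hat B_n(\tilde\theta_n-\theta)\underset{\mathcal D}{\rightarrow}N(0,I_d)\qquad\mbox{and}\qquad\|\hat B_n^{-1}\hat\Sigma_n^{1/2}\|=O_P(r_n).
$$
In particular, $r_n$ is the exact minimax rate.
\end{theorem}

With $\chi^2_{d,1-\alpha}$ the usual quantile, the ellipsoid
$$
\big\{u:\ |\hat\Sigma_n^{-1/2}\hat B_n(\tilde\theta_n-u)|^2\le\chi^2_{d,1-\alpha}\big\}
$$
thus has asymptotic level $1-\alpha$ and a diameter of optimal order. For $\beta\le1$ we do not know how much of the factor $\ell_n$ is necessary. The family $\cF$ is polynomial in size but very large, and is not meant for direct computation.

\section{The bi-dimensional case}
\label{plane}

The table compares $\tau$, for $d=2$, with the classical exponent $\beta/(\beta+1)$ for the frontier itself and with the exponent in (\ref{functional}).
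$$
\begin{array}{l|cccccc}
\beta&1/4&3/8&1/2&2/3&1&2\\\hline
\mbox{frontier}&1/5&3/11&1/3&2/5&1/2&2/3\\
\mbox{integral functional}&3/5&7/11&2/3&7/10&3/4&5/6\\
\mbox{centre}&2/3&5/7&5/7&3/4&3/4&5/6
\end{array}
$$
For twice differentiable frontiers, as in the planar example of Girard and Menneteau~(2008), the centre is estimated at rate $n^{-5/6}$ with a Gaussian limit.

The following informal picture may help in reading the proofs. A frontier which is uncertain over a layer of thickness $\delta$ behaves like a smooth edge with Fisher information $n/\delta$. It then hides a translation of size $t=(\delta/n)^{1/2}$. Roughness allows a thicker layer, but the spikes of the frontier are repeated on the opposite side of the support, and matching them reveals the centre. For $2/3\le\beta\le1$, matching removes the whole effect of roughness.

Below $2/3$, the spikes can repeat with period $t$, so that a wrong matching looks as good as the right one. Since rays converge, the period can only be respected along a spike of length $\delta$ up to an error $t\delta$. This makes spikes thinner than $\delta^2$ useless and produces the second plateau. Below $3/8$, the spikes can be so thin that no two observations fall in the same one, and there is nothing left to match. When $d\ge3$, ridges parallel to the translation are less favourable than all these patterns.

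\section{Proofs}
\label{proofs}

We take $n$ large, and write $|\cdot|$ also for Lebesgue measure and cardinality. Put $\delta_n=nr_n^2$. If $\beta\ge1$, then $n\delta_n^{1+(d-1)/\beta}=1$. If $\beta\le1$, define, with $h=\delta^{1/\beta}$,
$$
Q_1(\delta)=n\delta^2h^{d-2},\quad Q_2(\delta)=(n\delta)^{3/2}h^{d-2}\max(h,\delta^2),\quad Q_3(\delta)=n^2\delta^2h^{d-1}.
$$
Each $Q_i$ is a power of $\delta$ with exponent at least $3/2$, and equals $1$ at $\delta=n^{-\kappa_i}$, where
$$
\frac1{\kappa_1}=2+\frac{d-2}\beta,\quad\frac1{\kappa_2}=1+\frac23\Big(\frac{d-2}\beta+\min\Big(\frac1\beta,2\Big)\Big),\quad\frac1{\kappa_3}=1+\frac{d-1}{2\beta}.
$$
If $d\ge3$, then $\kappa_1$ is strictly the smallest. If $d=2$, the smallest is $\kappa_1$ for $\beta\ge2/3$, $\kappa_2$ for $3/8\le\beta\le2/3$, and strictly $\kappa_3$ for $\beta<3/8$. In all cases (\ref{rate}) reads $2\tau=1+\min_i\kappa_i$, that is,
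\begin{equation}
\label{balance}
\min_iQ_i(\delta_n)=1.
\end{equation}

\subsection{Proof of Theorem~\ref{lower}}

Take $\varphi=1$, let $e$ be the last basis vector, and put
$$
\delta=\gamma\delta_n,\qquad t=\gamma(\delta/n)^{1/2},\qquad h=\delta^{1/\beta}.
$$
Here $\gamma\in(0,1)$ is fixed, and the constants below do not depend on it. Note that $t/\delta\to0$. We construct a random $f\ge1$ satisfying (H.1). Let $P_0$ and $P_1$ be the resulting laws of the data in case (P), for $\theta=0$ and $\theta=te$. We show that their total variation distance satisfies
\begin{equation}
\label{tv}
\mathrm{TV}(P_0,P_1)\le C\gamma.
\end{equation}
For small $\gamma$, every estimator then errs by at least $t/2$ with probability at least $3/8$ under one of the two laws. Case (E) follows: apply (\ref{tv}) with $n$ replaced by $Cn$, and keep $n$ of the points, which is possible with probability tending to one. The idea of making sharp edges look smooth by mixing also appears, on the line, in Compton and Valiant~(2025).

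\medskip
1. We begin with a general construction. Let $\Gamma$ and $\varpi$ be even functions of $z/|z|$, defined off the axis $\R e$, with values in $\R^m$ and $(0,1]$ respectively, where $m\le d^2$. Fix a smooth $B\ge0$ supported in $(-1,1)^m$, positive on $[-1/2,1/2]^m$, with $\sum_{j\in\Z^m}B(\cdot-j)=1$. Let the $a_j$ be independent with density $2(1-a)$ on $[0,1]$, and set
\begin{equation}
\label{prior}
f=1+\varepsilon\delta\varpi\sum_{j\in\Z^m}a_jB(\Gamma-j),
\end{equation}
where $\varepsilon\in(0,1)$ is a small constant. Let $\cO=\{z:||z|-1|\le2\delta\}\setminus\R e$ and $U_j=\{z\in\cO:|\Gamma(z)-j|_\infty<2\}$.

\begin{lemma}
\label{soft}
The bound (\ref{tv}) holds for (\ref{prior}) under the following conditions:\\
a) $|\Gamma(z-te)-\Gamma(z)|\le Ct/\delta$ and $|\varpi(z-te)-\varpi(z)|\le Ct$ on $\cO$;\\
b) $n|U_j|\le C$ and $\sup_{U_j}\varpi\le C\inf_{U_j}\varpi$ for every non-empty $U_j$;\\
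c) $\int_\cO\varpi^{-1}\le C\delta$.
\end{lemma}

\begin{proof}
The two supports are $\{\Phi_0\ge0\}$ and $\{\Phi_1\ge0\}$, where $\Phi_0(z)=f(z/|z|)-|z|$ and $\Phi_1(z)=\Phi_0(z-te)$. Outside $\cO$, up to a null set, they coincide and are not random. On $\cO$, condition a) gives $|\Phi_1-\Phi_0|\le Ct$. Both functions are non-decreasing in $a_j$ and depend on $a_j$ only on $U_j$.

The sets $V_j=\{z\in\cO:\Gamma(z)-j\in[-1/2,1/2)^m\}$ partition $\cO$. Colour $j$ by its class modulo $4\Z^m$, and replace $\Phi_0$ by $\Phi_1$ on the $V_j$, one colour at a time. This leads from $P_0$ to $P_1$ in $4^m$ steps, so it suffices to treat one step. Condition on the $a_j$ of the other colours. The sets $U_j$ of the current colour are disjoint. The restrictions of the process to these sets and to the complement of their union are independent, and the law of the last restriction is unchanged by the step.

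Fix such a $U_j$ and let $\varpi_j=\inf_{U_j}\varpi$. Let $S_a$ and $\tilde S_a$ be the supports in $U_j$ before and after the step when $a_j=a$. They increase with $a$ and agree off $V_j$. On $V_j$ we have $\partial\Phi_0/\partial a_j\ge c\delta\varpi_j$. Hence, with $\eta=Ct/(\delta\varpi_j)$,
\begin{equation}
\label{nested}
S_a\subset\tilde S_{a+\eta}\quad\mbox{and}\quad\tilde S_a\subset S_{a+\eta}\qquad\mbox{whenever }a+\eta\le1.
\end{equation}
The two supports can differ only where $|\Phi_0|\le Ct$, so $|S_a\triangle\tilde S_a|\le C|U_j|t/\delta$. They coincide and do not depend on $a$ outside
$$
Y=\{z\in U_j:\ -Ct\le|z|-1\le C\delta\varpi_j+Ct\},\qquad|Y|\le C(\varpi_j+t/\delta)|U_j|.
$$

For a finite configuration in $Y$, let $a^*$ be the least $a\in[0,1]$ such that $S_a$ contains it, with $a^*=1$ if there is none. With respect to the Poisson law of intensity $n$ on $Y$, the law before the step has density $G(a^*)$, where
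$$
G(s)=\int_s^12(1-a)\,e^{n|Y\setminus S_a|}\,da.
$$
Define $\tilde a^*$ and $\tilde G$ in the same way from $\tilde S_a$. By b), $G(s)\ge(1-s)^2$ and $|G'(s)|\le C(1-s)$, so $G^{1/2}$ is $C$-Lipschitz. Also $|G^{1/2}-\tilde G^{1/2}|\le Cn|U_j|t/\delta$. By (\ref{nested}), $|a^*-\tilde a^*|\le\min(1,\eta)$. Both thresholds vanish for the empty configuration, whose probability is at least $1-n|Y|$. The squared Hellinger distance on $U_j$ is therefore at most
$$
Cn|Y|\min(1,\eta^2)+C\Big(\frac{n|U_j|t}\delta\Big)^2\le C\frac{nt^2}{\delta^2}\,\frac{|U_j|}{\varpi_j}.
$$
By b) and c), these bounds add up to at most $Cnt^2/\delta=C\gamma^2$. The squared Hellinger distance is subadditive over products, so the conditional total variation distance is at most $C\gamma$. Averaging over the other colours concludes the proof.
\end{proof}

2. Let $\beta\ge1$. Take $\varpi=1$ and $\Gamma(x)=xx^\top/h$ for $x\in E$. The derivatives of $f$ of order $i\ge1$ are $O(\varepsilon h^{\beta-i})$, which gives (H.1) for small $\varepsilon$. Condition a) holds because $h\ge\delta$. Condition b) holds because $n|U_j|\le Cn\delta h^{d-1}\le C$, and c) is clear.

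\medskip
3. Let $\beta<1$, and suppose that $Q_1(\delta_n)=1$ or $Q_2(\delta_n)=1$. Write $x\in E\setminus\{\pm e\}$ as $(\rho\omega,\tanh\lambda)$, where $\omega$ is a unit vector of $\R^{d-1}$, $\lambda\in\R$ and $\rho=1/\cosh\lambda$. The surface measure is $\rho^{d-1}d\lambda\,d\omega$. With $h_1=\max(h,\delta^2)$, take
$$
\varpi=\rho^\beta,\qquad\Gamma=\Big(\frac{|\lambda|}\delta,\ \frac{\dist(\lambda,t\Z)}{h_1},\ \frac{\omega\omega^\top}h\Big),\qquad f(\pm e)=1.
$$
To check (H.1), let $r=|x-x'|$ and $\rho=\rho(x)\ge\rho(x')$. If $r\ge\rho/4$, then $|f(x)-f(x')|\le\varepsilon\delta\rho^\beta\le C\varepsilon r^\beta$. Otherwise $\Gamma$ is $C/(h\rho)$-Lipschitz along the geodesic from $x$ to $x'$, and
$$
|f(x)-f(x')|\le\varepsilon\delta r^\beta+C\varepsilon\delta\rho^\beta\min\Big(1,\frac r{h\rho}\Big)\le C\varepsilon r^\beta.
$$

Translation along $e$ preserves $\omega$ and the distance to the axis, and $\partial\lambda/\partial z_d=1/|z|$. Thus $\lambda(z)-\lambda(z-te)=t+O(t\delta)$ on $\cO$. The first component of $\Gamma$ moves by $O(t/\delta)$. By periodicity, the second moves by $O(t\delta/h_1)=O(t/\delta)$. This gives a).

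On $U_j$, $|\lambda|$ varies by at most $4\delta$, so $\varpi$ varies by a bounded factor. There, $\lambda$ lies in a set of measure at most $C\delta\min(1,h_1/t)$ and $\omega$ in a set of measure at most $Ch^{d-2}$. Hence
$$
n|U_j|\le Cn\delta^2h^{d-2}\min(1,h_1/t)=C\min\big(Q_1(\delta),\gamma^{-1}Q_2(\delta)\big)\le C,
$$
since $Q_i(\delta)\le\gamma^{3/2}Q_i(\delta_n)$. This gives b). Finally, c) holds because $\int\rho^{d-1-\beta}d\lambda<\infty$.

\medskip
4. There remains the case $d=2$, $\beta<3/8$, where $Q_3(\delta_n)=1$. Decrease $h$ by a factor tending to one so that $\pi/h$ is an integer. Let $\zeta_j$, indexed by $j$ modulo $\pi/h$, be independent and uniform on $\R/\Z$. At the polar angle $(j+s)h$, $0\le s\le1$, set
$$
\zeta=\zeta_j+s\{\zeta_{j+1}-\zeta_j\},\qquad f=1+\varepsilon\delta\big(1-\sqrt{2\,\dist(\zeta,\Z)}\big),
$$
where braces denote the fractional part. This function is even. Its increments at distance $r$ are at most $C\varepsilon\delta\min(1,(r/h)^{1/2})\le C\varepsilon r^\beta$, so (H.1) holds. At each angle $\zeta$ is uniform, because $\zeta_j$ is independent of $\zeta_{j+1}-\zeta_j$. When $\theta=0$ we therefore have $P(z\in S)=\chi(z)^2$, with
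$$
\chi(z)=\min\Big(1,\Big(1-\frac{|z|-1}{\varepsilon\delta}\Big)_+\Big).
$$

In the annulus $1\le|z|\le1+\varepsilon\delta$, generate the data by drawing a Poisson process of intensity $n$ and keeping the points which fall in $S$. If the polar angles of the points drawn are more than $3h$ apart modulo $\pi$, they are kept independently with probabilities $\chi^2$. The expected number of closer pairs is at most $C(n\delta)^2h\le C\gamma^2$. So $P_0$ is within $C\gamma^2$, in total variation, of the Poisson law with intensity $n\chi^2$, and $P_1$ is as close to its translate. The squared Hellinger distance between these two Poisson laws is at most
$$
n\int(\chi(z)-\chi(z-te))^2dz\le nt^2\int|\nabla\chi|^2\le Cnt^2/\delta=C\gamma^2.
$$
This proves (\ref{tv}) in the last case.\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem~\ref{upper}}

Condition on $N'$ and on the unordered pairs $\{Z_i,2\theta-Z_i\}$. The $D_i(\theta;\psi)$ are then constants multiplied by independent fair signs. By Hoeffding's inequality, each constraint in (\ref{region}) fails at $u=\theta$ with probability at most $\alpha/|\cF|$. This proves i).

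For ii), up to an event of exponentially small probability, we may take $N'$ and $N''$ to be independent Poisson processes with intensity $nq$, where $q$ is proportional to $p$ and $c\le q\le C$ on $S$. We write w.h.p.\ for ``with probability at least $1-n^{-C}$'', where the exponent is fixed large enough for the polynomially many union bounds below.

\medskip
1. We first localize the region and choose the scales. W.h.p.\ $N''$ has between $cn$ and $Cn$ points, and their mean $\bar Z$ is within $C(\log n/n)^{1/2}$ of $\theta$. For the $j$th coordinate function, the constraint in (\ref{region}) implies $|u_j-\bar Z_j|\le C(\log n/n)^{1/2}(|u_j-\bar Z_j|+2A)$. Hence, w.h.p.,
\begin{equation}
\label{crude}
|u-\theta|\le C(\log n/n)^{1/2}\quad\mbox{for all }u\in\hat C_n(\alpha).
\end{equation}

Let $\Lambda=e^{aJ}\log n$, where $a\ge1$ is a large constant and $J$ is the following integer. If $\beta\ge1/2$, take $J=1$. If $d=2$ and $3/8\le\beta<1/2$, take $J=\lceil\sqrt{\log n}\rceil$. In the other cases $Q_2(\delta_n)$ is a positive power of $n$, and we take a constant $J$ with $Q_2(\delta_n)\ge n^{1/J}$. For $\beta\le1$, these choices and (\ref{balance}) ensure that
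\begin{equation}
\label{q2}
\tilde Q_2(\delta_n)\ge1/\Lambda,\qquad\mbox{where }\tilde Q_2(\delta)=(n\delta)^{3/2}h^{d-2}\max(h,\delta^2n^{-1/J}).
\end{equation}
Since $2\Lambda^7\le\ell_n$, it suffices to exclude the points $u$ satisfying (\ref{crude}) with $|u-\theta|\ge2\Lambda^7r_n$. Let $v$ and $v'$ be the lattice points nearest to $\theta$ and to such a $u$. Then $t=2|v'-v|$ satisfies $2\Lambda^7r_n\le t\le C(\log n/n)^{1/2}$. There are polynomially many possible $v'$, and we fix one. Define $1/\delta=\lceil\Lambda^7/(nt^2)\rceil$, so that
\begin{equation}
\label{scales}
\Lambda^7\le nt^2/\delta\le2\Lambda^7,\qquad\Lambda^7\delta_n\le\delta\le C\Lambda^{-6},\qquad t/\delta\le1/(nr_n)\to0.
\end{equation}

\medskip
2. The next lemma reduces the problem to finding one good weight.

\begin{lemma}
\label{power}
Condition on $N'$. Let $\psi$ be one of the weights attached to $(v,v')$, before averaging. Suppose that it is a sum of at most $3n^2$ indicators of sets of diameter at most $C$, each meeting every line in at most $C$ intervals. Put
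$$
\Delta=n\Big|\int(\psi(z+te)-\psi(z))q(z)\,dz\Big|,\qquad V=n\|\psi\|_1\|\psi\|_\infty.
$$
If $\Delta^2\ge V\log^2n>0$, then w.h.p.\ no $u$ with $|u-v'|\le\sqrt d\,n^{-4}$ belongs to $\hat C_n(\alpha)$.
\end{lemma}

\begin{proof}
Let $\bar\psi\in\cF$ be the average of $\psi$. The assumption on the sets gives $\|\psi(\cdot+w)-\psi\|_1\le Cn^2|w|$ for all $w$. By the symmetry of $q$,
$$
\Big|\mathbb E\sum_iD_i(u;\bar\psi)\Big|=n\Big|\int\big(\bar\psi(z+2u-2\theta)-\bar\psi(z)\big)q(z)\,dz\Big|=\Delta+O(1/n).
$$
Since $\Delta\le Cn\|\psi\|_1$ and $\psi$ is integer-valued, $V^{1/2}\ge c\|\psi\|_\infty\log n\ge c\log n$. By Bernstein's inequality for Poisson integrals, $\sum_i\bar\psi(Z_i)$ and $\sum_i\bar\psi(2u-Z_i)$ are w.h.p.\ within $C(V\log n)^{1/2}$ of their means. This holds for all the $u$ at once, by a union bound over a grid of mesh $n^{-8}$, because $\bar\psi$ is $Cn^6$-Lipschitz. Consequently $|\sum_iD_i|\ge\Delta/2$, whereas
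$$
\sum_iD_i^2\le\|\psi\|_\infty\sum_i\big(\bar\psi(Z_i)+\bar\psi(2u-Z_i)\big)\le CV.
$$
As $\log(2|\cF|/\alpha)\le C\log n$, the constraint in (\ref{region}) fails.
\end{proof}

3. For $\beta>1$ we use a layer weight, together with a standard property of local polynomial fits.

\begin{lemma}
\label{fit}
Let $\beta>1$ and use the degree $\lceil\beta\rceil-1$. There are constants $\rho$ and $C_1$, with $1/\rho$ an integer, such that the following holds for every axis $e$ and every origin $v$ with $|v-\theta|\le\sqrt d\rho$. Above $[0,\rho]^{d-1}$, the set $S\cap\{z_d\ge0\}$ is $\{0\le z_d\le g(x)\}$, with $g\ge1/(2A)$. Each cube $X$, independently of the others and with probability at least $1-C\exp(-cnh^{\beta+d-1})$, is good in the following sense: on $X$, $|\hat P_X-g|\le C_1h^\beta$ and all derivatives of $\hat P_X$ of positive order are bounded by $C_1$.
\end{lemma}

\begin{proof}
For small $\rho$, the points above $[0,\rho]^{d-1}$ with $0\le z_d\le1/(2A)$ lie in $S$. For $z_d\ge1/(2A)$, the function $|z-\theta|-f((z-\theta)/|z-\theta|)$ has derivative $1+O(\rho)$ in the direction $e$. The implicit function theorem provides $g$, with $\beta$-H\"older norm at most $C$. By Taylor's formula, there is a polynomial $P^*$ with bounded derivatives such that $g\le P^*\le g+Ch^\beta$ on $X$. It satisfies the constraints defining $\hat P_X$.

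By compactness and scaling, $X$ can be split into a fixed number of equal subcubes such that every polynomial $U$ of the given degree with $\int_XU\ge0$ is at least $c\sup_X|U|$ on one of them. With the stated probability, there is a point of $N'$ with $z_d\ge g(x)-h^\beta$ above each subcube. If $P$ satisfies the constraints and $\int_XP\le\int_XP^*$, then $U=P^*-P$ is at most $Ch^\beta$ at these points. Thus $\sup_X|U|\le Ch^\beta$, and the derivatives of $U$ of order $i<\beta$ are $O(h^{\beta-i})$. The minimum is therefore attained and $X$ is good.
\end{proof}

Choose $h$, with $\rho/h$ an integer, such that $c\delta\le C_1h^\beta\le\delta/2$. By (\ref{scales}), $nh^{\beta+d-1}\ge c\Lambda^7$. So there are at most $n$ cubes, and w.h.p.\ all are good. Above each cube, $\psi(\cdot+te)-\psi$ equals $1$ on a slab of height $t$ inside $S$, equals $-1$ on a slab outside $S$, and vanishes elsewhere. Hence $\Delta\ge cnt$ and $V\le Cn\delta$. Then $\Delta^2/V\ge c\Lambda^7$, and Lemma~\ref{power} applies.

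\medskip
4. For $\beta\le1$ we use a comb weight. The following lemma completes the proof of the theorem.

\begin{lemma}
\label{combs}
If $\beta\le1$, then w.h.p.\ some comb weight attached to $(v,v')$ satisfies the assumptions of Lemma~\ref{power}.
\end{lemma}

\begin{proof}
We work in the coordinates $(x,y,\xi)$, and volumes refer to $dx\,dy\,d\xi=y^{d+1}dz$. Take $y_0=\lceil2A\sqrt d\rceil\ge6$ and $\Omega=[0,1]^{d-2}\times[y_0,y_0+2]\times\R$. The set $S\cap\Omega$ contains $\Omega\cap\{|\xi|\le1\}$ and is contained in $\{|\xi|\le C\}$. On it, the measure $q(z)dz$ has a density between two constants $1/C_0$ and $C_0$.

\medskip
{\it a) Parameters.} Let $1/h=\lceil(C_2/\delta)^{1/\beta}\rceil$, with $C_2$ a large constant. Since $Q_3(\delta_n)\ge1$, we have $h\ge cn^{-2}\ge|v-\theta|$. For two points $z=(x,y,\xi)$ and $z'=(x',y',\xi')$ of $\Omega$,
\begin{equation}
\label{star}
z\in S,\quad|x'-x|_\infty\le h,\quad|\xi'-\xi|\le h,\quad y'\ge y+\delta\quad\Longrightarrow\quad z'\in S.
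\end{equation}
Indeed, $|z'-\theta|\le|z-\theta|-c\delta+Ch$. The directions of the two points from $\theta$ differ by at most $Ch$, so the corresponding values of $f$ differ by at most $Ch^\beta$. Both error terms are at most $C\delta/C_2$, which proves (\ref{star}). Next, set
$$
K=\lceil\Lambda\delta/t\rceil\le n,\qquad b=(2J+3)(J+3),\qquad w=h+Kt\delta,
$$
$$
W=\max\Big(1,\Big\lfloor\frac t{6bw}\Big\rfloor\Big),\qquad m=\frac W{\delta h^{d-2}},\qquad M=\lfloor n\delta/m\rfloor.
$$
Here $m$ is the number of cells (\ref{cells}), and $b\le\Lambda$. Let $Q$ be the minimum of $Q_1$, $\tilde Q_2$ and $Q_3$, evaluated at the present $\delta$ and $h$. By (\ref{balance}), (\ref{q2}) and (\ref{scales}), $Q\ge\Lambda^9$. Since $1/W\ge\min(1,\max(h,\delta^2)/t)$, we obtain $n\delta/m\ge c\Lambda^{-7/2}Q$, and so $M\ge\Lambda^5$.

The part $|\xi|\le1$ of a cell has volume at least $1/m$, so its mean number of points is at least $cn/m\ge2M$. Choose a threshold for $\xi$ above which the cell has mean number of points $2M$. W.h.p.\ at least $M$ points lie above it, in every cell. Let $H_z$ be the part $\xi>\xi_z$ of the cell of $z$. Choosing the sign $\sigma$ which gives the larger set $\cA$, we get
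\begin{equation}
\label{anchors}
n\delta/4\le Mm/2\le|\cA|\le n\delta,\qquad|S\cap H_z|\le CM/n\quad\mbox{for all }z\in\cA.
\end{equation}

\medskip
{\it b) A chain of boxes.} Define the steps
$$
k_j=\lceil K^{j/J}\rceil\ \ (0\le j<J),\qquad k_J\in\{2K,\dots,3K-1\},\qquad k_{J+1}=\sigma K,
$$
where $k_J$ is chosen below. Define the depths $b_j=2j+2$ for $0\le j\le J$, $b_{J+1}=b$ and $b_{J+2}=b+2$. Starting from $l_0=0$ and $I_0=\sigma[0,h]$, let
$$
l_{j+1}=l_j+k_j,\qquad I_{j+1}=I_j+k_jt\delta[b_j,b_j+1].
$$
Let $R^j=(R^j_z)_{z\in\cA}$ be the boxes (\ref{box}) with parameters $(b_j,l_j,I_j)$. By (\ref{scales}), these boxes and their images under $T^i$, $|i|\le3K$, stay in a bounded part of $\Omega$. For a family $R=(R_z)$ of sets with common volume $|R|$, define its filling and its mass by
$$
F(R)=\frac1{|\cA|\,|R|}\sum_{z\in\cA}|S\cap R_z|,\qquad\mu(R)=\sum_{z\in\cA}\int_{R_z}q.
$$
By (\ref{star}), $F(R^0)=1$. We claim that
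\begin{equation}
\label{fill}
F(R^{j+1})\ge\tfrac12F(T^{k_j}R^j).
\end{equation}
Take a uniform point of $T^{k_j}R^j_z$. Its coordinate $\xi$ lies in the $\xi$-side of $R^{j+1}_z$, and has density at most $1/\max(|I_j|,|k_j|t\delta)\le2/|I_{j+1}|$. Replace its coordinate $y$ by an independent uniform point of the $y$-side of $R^{j+1}_z$. This increases $y$ by at least $\delta$, so by (\ref{star}) a point of $S$ stays in $S$. The new point has at most twice the uniform density on $R^{j+1}_z$, and (\ref{fill}) follows.

\medskip
{\it c) The last boxes are almost empty.} We have $\sum_{j\le J}k_j(b_j+1)\le Kb$. For both signs $\sigma$, this gives
$$
I_{J+2}\subset\sigma[0,3bw],\qquad|I_{J+2}|\ge w.
$$
If $W\ge2$, half a tooth is wider than $3bw$, so $\xi_z+I_{J+2}$ lies within the tooth of $z$. If $W=1$, the cells put no restriction on $\xi$. Moreover $l_{J+2}\ge K$, and $Kt\bar y_z\ge6Kt>3bw$ because $bh\le\Lambda\delta\le Kt$ and $b\delta<1$. Thus $R^{J+2}_z\subset LH_z$, where $L$ is the map adding $(b+2)\delta$ to $y$.

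Let $\mathcal B$ be the set of points $z$ of the cells with $z\notin S$ and $Lz\in S$. By (\ref{star}), on each line where only $y$ varies, $\mathcal B$ lies in an interval of length $(b+3)\delta$. Hence $|\mathcal B|\le Cb\delta$. Each cell contains at most $M$ points of $\cA$, so (\ref{anchors}) yields
$$
\frac1{|\cA|}\sum_{z\in\cA}|S\cap LH_z|\le\frac1{|\cA|}\Big(\sum_{z\in\cA}|S\cap H_z|+M|\mathcal B|\Big)\le\frac{Cb\delta}m.
$$
As $k_J$ runs through its $K$ values, $l_{J+2}$ runs through $K$ distinct integers. A given point therefore belongs to $R^{J+2}_z$ for at most $1+3bw/t\le CWbw/t$ of them. Averaging over $k_J$,
$$
\frac1K\sum_{k_J}F(R^{J+2})\le\frac{CWbw/t}{Kh^{d-2}\delta w}\cdot\frac{b\delta}m=\frac{Cb^2\delta}{Kt}\le\frac{Cb^2}\Lambda.
$$
Fix $k_J$ with $F(R^{J+2})\le Cb^2/\Lambda$. If the constant $a$ in $\Lambda$ is large enough, this is less than $(4C_0^2)^{-J-2}$.

\medskip
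{\it d) One step loses half of the mass.} Whenever $\mu(T^{k_j}R^j)>\mu(R^j)/2$, the density bounds and (\ref{fill}) give $F(R^{j+1})\ge F(R^j)/(4C_0^2)$. By c), this cannot happen for all $j\le J+1$. For the first $j$ at which it fails,
$$
\mu(T^{k_j}R^j)\le\tfrac12\mu(R^j),\qquad F(R^j)\ge(4C_0^2)^{-j}\ge1/\Lambda.
$$
Drop the index $j$, and let $\psi$ be the weight (\ref{comb}) with these boxes $R$ and this step $k$. Its parameters are at most $n^3$. In the original coordinates it is a sum of at most $3n^2$ indicators of bounded convex sets. By telescoping,
\begin{equation}
\label{signal}
\Delta=n|\mu(R)-\mu(T^kR)|\ge cn|\cA|\,|R|/\Lambda,\qquad\|\psi\|_1\le C|\cA|\,|k|\,|R|.
\end{equation}

\medskip
{\it e) The noise.} Fix a point $(x',y',\xi')$. If it belongs to $T^iR_z$, then it determines $X_z$ and $\bar y_z$, and $\xi_z\in\xi'-ity'-lt\bar y_z-I$. So $\psi(x',y',\xi')$ is at most the sum of the numbers of points of $N'$ in $|k|$ boxes of volume $|R|$, which overlap at most $1+|I|/t$ times. After doubling the length of $I$, we may restrict $(y',\xi')$ to a grid of mesh $n^{-3}$. Bernstein's inequality, with a union bound over this grid, over the cells and over the possible $(\sigma,k_J,j)$, gives w.h.p.
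$$
\|\psi\|_\infty\le Cn|k|\,|R|+C(1+|I|/t)\log n.
$$
Combining this with (\ref{anchors}), (\ref{signal}) and $|R|=h^{d-2}\delta|I|$, we find
\begin{equation}
\label{snr}
\frac{\Delta^2}V\ge\frac c{\Lambda^2}\min\Big(\frac{n\delta}{k^2},\ \frac{n^2\delta^2h^{d-2}}{\log n}\cdot\frac{\min(t,|I|)}{|k|}\Big).
\end{equation}
Since $|k|\le3K\le6\Lambda\delta/t$, (\ref{scales}) gives $n\delta/k^2\ge c\Lambda^5$ and $t/|k|\ge1/n$. If $j=0$, then $|I|/|k|=h$. If $j\ge1$, then $|I_j|\ge h+k_{j-1}t\delta$ and $|k_j|\le3n^{1/J}k_{j-1}$, so that
$$
\frac{|I|}{|k|}\ge\frac t{6\Lambda\delta}\max(h,\delta^2n^{-1/J})\ge(n\delta)^{-1/2}\max(h,\delta^2n^{-1/J}).
$$
Multiplied by $n^2\delta^2h^{d-2}$, the last three lower bounds become $Q_1$, $Q_3$ and $\tilde Q_2$ respectively. The second entry of the minimum in (\ref{snr}) is thus at least $Q/\log n\ge\Lambda^8$. We conclude that $\Delta^2/V\ge c\Lambda^3\ge\log^2n$.
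\end{proof}

\subsection{Proof of Theorem~\ref{clt}}

1. We first define $\Psi$. Let $\rho$ and $C_1$ be as in Lemma~\ref{fit}, and let $v$ be the point of $\rho\Z^d$ nearest to the mean of $N'$. With probability tending to one, $v$ is one of the boundedly many lattice points within $\sqrt d\rho$ of $\theta$. Take $h$, with $\rho/h$ an integer, such that $nh^{\beta+d-1}\to C_3$, a large constant. Put $\delta=2C_1h^\beta$. Then $\delta$ is of order $\delta_n$ and $\delta/h\to0$.

For each $e$ in a finite set $E_0\subset E$, compute the fits $\hat P_X$ with origin $v$ and axis $e$. Discard the cubes on which some derivative of $\hat P_X$ of positive order exceeds $C_1$ in absolute value. For the others, let $\nu_{e,X}$ be the vector with coordinates $(-\nabla\hat P_X,1)$, evaluated at the centre of $X$. These vectors are bounded and $e\cdot\nu_{e,X}=1$. We can therefore fix $E_0$ so dense that every unit vector $u$ satisfies $u\cdot\nu_{e,X}\ge1/2$ for some $e\in E_0$ and all retained $X$.

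Let $\chi_X$ be a fixed smooth non-negative bump, rescaled to be supported in $X$. Let $B$ be smooth, even, non-increasing on $\R^+$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Summing over the retained cubes, set
\begin{equation}
\label{smooth}
\Psi=\sum_{e\in E_0}\sum_X\nu_{e,X}\,\psi_{e,X},\qquad\psi_{e,X}(z)=\chi_X(x)\,B\Big(\frac{z_d-\hat P_X(x)}\delta\Big).
\end{equation}
The derivatives of $\Psi$ of order $i\le2$ are $O(\delta^{-i})$, and the $\delta$-neighbourhood of its support has volume $O(\delta)$.

\medskip
2. We next show that $H=\int q\,\nabla\Psi$ is well conditioned. Above a good cube, the factor $B'$ in $\nabla\psi_{e,X}$ is positive only inside $S$ and negative only outside. Hence
$$
\int q\,\nabla\psi_{e,X}=h^{d-1}\big(w_{e,X}\,\nu_{e,X}+O(h+\delta/h)\big),\qquad c\le w_{e,X}\le C.
$$
For any other retained cube this integral is $O(h^{d-1})$. These constants do not depend on $C_3$. By Lemma~\ref{fit}, the proportion of cubes which are not good is at most $Ce^{-cC_3}+o_P(1)$. If $C_3$ is large, then with probability tending to one
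\begin{equation}
\label{positive}
u^\top Hu\ge c\quad\mbox{for all unit vectors }u.
\end{equation}
From now on we condition on an $N'$ for which (\ref{positive}) holds.

\medskip
3. Let $D(z)=\Psi(2\theta-z)-\Psi(z)$ and $\Sigma_n=n\int DD^\top q$. By symmetry, $\int Dq=0$ and $\int q\,\nabla D=-2H$. For a unit vector $u$, let $g=u\cdot D$. By (\ref{positive}) and the Cauchy--Schwarz inequality, $\|\nabla g\|_{L^2(S)}\ge c\delta^{-1/2}$. Also $\|\nabla^2g\|_{L^2(S)}\le C\delta^{-3/2}$. Since $f$ is Lipschitz and bounded below, the interior of $S$ satisfies a uniform cone condition. Theorem~5.2 of Adams and Fournier~(2003) then gives, for $0<\epsilon\le1$,
$$
\|\nabla g\|_{L^2(S)}\le C\big(\epsilon\|\nabla^2g\|_{L^2(S)}+\epsilon^{-1}\|g\|_{L^2(S)}\big).
$$
Taking for $\epsilon$ a small multiple of $\delta$ yields $\|g\|_{L^2(S)}^2\ge c\delta$. The eigenvalues of $\Sigma_n$ thus lie between $cn\delta$ and $Cn\delta$. Since $D$ is bounded and $n\delta\to\infty$, Lindeberg's theorem gives
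\begin{equation}
\label{gauss}
\Sigma_n^{-1/2}\sum_iD(Z_i)\underset{\mathcal D}{\rightarrow}N(0,I_d).
\end{equation}

\medskip
4. By Theorem~\ref{upper}, $|\hat\theta_n-\theta|=O_P(r_n\log^8n)=o_P(\delta)$. The matrices $\hat B_n$ and $2\sum_i\nabla\Psi(2\theta-Z_i)$ are both equal to $2nH+O_P((n/\delta)^{1/2})$. Only $O_P(n\delta)$ points contribute to the sums considered. A second order Taylor expansion in (\ref{onestep}) therefore gives
$$
\hat B_n(\tilde\theta_n-\theta)=-\sum_iD(Z_i)+O_P\Big(\Big(\frac n\delta\Big)^{1/2}|\hat\theta_n-\theta|+\frac n\delta|\hat\theta_n-\theta|^2\Big).
$$
The remainder is $O_P(\log^{16}n)=o_P((n\delta)^{1/2})$. Similarly, $D_i(\hat\theta_n;\Psi)-D(Z_i)=o_P(1)$ uniformly in $i$, so $\hat\Sigma_n=\Sigma_n+o_P(n\delta)$. With (\ref{gauss}), this proves the convergence in distribution. Finally, (\ref{positive}) gives $\|\hat B_n^{-1}\|=O_P(1/n)$, whence $\|\hat B_n^{-1}\hat\Sigma_n^{1/2}\|=O_P((\delta/n)^{1/2})=O_P(r_n)$.\ \rule{0.5em}{0.5em}

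\bigskip
\noindent{\large\bf References}
\begin{description}

\item Adams, R. A. and Fournier, J. J. F. (2003) {\it Sobolev Spaces.} 2nd ed., Academic Press.

\item Arias-Castro, E., Pateiro-L\'opez, B. and Rodr\'{\i}guez-Casal, A. (2019) Minimax estimation of the volume of a set under the rolling ball condition. {\it J. Amer. Statist. Assoc.}, {\bf 114}, 1162--1173.

\item Ba\'{\i}llo, A. and Cuevas, A. (2001) On the estimation of a star-shaped set. {\it Adv. Appl. Probab.}, {\bf 33}, 717--726.

\item Baldin, N. and Rei{\ss}, M. (2016) Unbiased estimation of the volume of a convex body. {\it Stochastic Process. Appl.}, {\bf 126}, 3716--3732.

\item Birg\'e, L. (1983) Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. {\it Z. Wahrscheinlichkeitstheorie verw. Geb.}, {\bf 65}, 181--237.

\item Compton, S. and Valiant, G. (2025) Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

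\item Efron, B. (1969) Student's $t$-test under symmetry conditions. {\it J. Amer. Statist. Assoc.}, {\bf 64}, 1278--1302.

\item Gayraud, G. (1997) Estimation of functionals of density support. {\it Math. Methods Statist.}, {\bf 6}, 26--46.

\item Geffroy, J. (1964) Sur un probl\`eme d'estimation g\'eom\'etrique. {\it Publ. Inst. Statist. Univ. Paris}, {\bf 13}, 191--200.

\item Girard, S. and Menneteau, L. (2008) Smoothed extreme value estimators of non-uniform point processes boundaries with application to star-shaped supports estimation. {\it Comm. Statist. Theory Methods}, {\bf 37}, 881--897. arXiv:1103.6112.

\item Hall, P., Park, B. U. and Stern, S. E. (1998) On polynomial estimators of frontiers and boundaries. {\it J. Multivariate Anal.}, {\bf 66}, 71--98.

\item Jirak, M., Meister, A. and Rei{\ss}, M. (2014) Adaptive function estimation in nonparametric regression with one-sided errors. {\it Ann. Statist.}, {\bf 42}, 1970--2002.

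\item Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024) Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. {\it Proceedings of the 37th Conference on Learning Theory.}

\item Korostelev, A. P. and Tsybakov, A. B. (1993) {\it Minimax Theory of Image Reconstruction.} Lecture Notes in Statistics, {\bf 82}, Springer.

\item Le Cam, L. (1973) Convergence of estimates under dimensionality restrictions. {\it Ann. Statist.}, {\bf 1}, 38--53.

\item Rei{\ss}, M. and Selk, L. (2017) Efficient estimation of functionals in nonparametric boundary models. {\it Bernoulli}, {\bf 23}, 1022--1055.

\item Stein, C. (1956) Efficient nonparametric testing and estimation. {\it Proc. Third Berkeley Symp. Math. Statist. Probab.}, {\bf 1}, 187--195.

\item Stone, C. J. (1975) Adaptive maximum likelihood estimators of a location parameter. {\it Ann. Statist.}, {\bf 3}, 267--284.

\item Wang, Q. and Gao, C. (2026) Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

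\end{description}

\end{document}
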